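# A Short Convergence Proof for Asynchronous Decentralized SGD under Non-Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Decentralized Stochastic Gradient Descent (ADSGD) lets networked agents train a common model without waiting for one another. The main theorem of Zhou and Pu bounds its average squared gradient for non-convex objectives under bounded delays, with no assumption on data heterogeneity. This paper gives a short, self-contained proof of that theorem, with its stated constants and its whole step-size range. We subtract from ADSGD a copy of the algorithm that runs on quadratic losses with the same noise. A single deterministic descent inequality then controls both the copy and the difference. The argument also justifies the stated variance term, whose original derivation drops a factor, and it improves the resulting rate from $\mathcal O(K^{-1/3})$ to $\mathcal O(K^{-1/2})$.

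## 1 Introduction

In decentralized learning, $n\ge2$ agents cooperate to solve

$$
\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^n f_i(x), \tag{1}
$$

where agent $i$ can only sample gradients of $f_i$ and exchange models with its neighbors. In ADSGD, an agent updates as soon as its gradient is ready, using whichever neighboring models have arrived by then.

Zhou and Pu [1, Theorem 3.9] give a convergence bound for this method under a step-size condition that does not involve the computation delay. Their proof uses a staleness lemma and a Lyapunov function that stores a weighted history of past steps. It then passes from the active block to the full gradient through a three-term splitting and nested sums over delay windows. In this work, we prove the same bound from one descent inequality for the penalized objective itself.

### 1.1 Related Work

This section lists the results closest to ours and the ideas we borrow. We know of no proof of the theorem other than the one in [1].

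**Asynchronous block coordinate descent (ABCD).** The Lyapunov function and the step-size threshold in [1] come from Sun, Hannah and Yin [2]. We use the older device of summing the descent inequality over time and counting how often each delayed step occurs; see Bertsekas and Tsitsiklis [3, Section 7.5]. Comparing gradients over a window in which every block is updated is also classical [2, 4].

**Decentralized methods.** The view of decentralized gradient descent as descent on a penalized objective appears in [5, 6], and [1] extends it to ADSGD. We keep this view, along with the way [1] bounds the consensus error by the penalty. Other asynchronous stochastic schemes are studied in [7, 8].

**Auxiliary sequences.** Removing noise by subtracting a linear process is a known technique in stochastic approximation [9] and in stochastic PDEs [10]. In optimization, its closest relatives are perturbed iterates [11] and virtual iterates with restarts [12]. Our auxiliary process is ADSGD itself on quadratic losses, so it needs no separate stability analysis.

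### 1.2 Main Contributions

- We prove [1, Theorem 3.9] as stated. The history-dependent Lyapunov function and the staleness lemma are not needed, and one application of Cauchy–Schwarz replaces the nested sums.
- We close a gap in the original derivation of the variance term (Remark 2).
- The same proof gives a sharper bound, which yields the rate $\mathcal O(K^{-1/2})$ in place of the $\mathcal O(K^{-1/3})$ of [1, Corollary 3.12].

## 2 The algorithms

This section describes a deterministic method with gradient errors, and then ADSGD as an instance of it.

### 2.1 Inexact ABCD

Let $W$ be the mixing matrix and let $\alpha,\beta>0$. For $\mathbf x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, set

$$
F(\mathbf x)=\sum_i f_i(x_i),\qquad M=\frac{(I-W)\otimes I_d}{\alpha},\qquad L_\alpha(\mathbf x)=F(\mathbf x)+\tfrac12\langle \mathbf x,M\mathbf x\rangle .
$$

A *schedule* specifies, for each iteration $k\ge0$, the active agent $i_k$ and the index $s^k_{i_kj}\in\{0,\dots,k\}$ of the version of block $j$ that this agent holds. An agent's own block is current, so $s^k_{i_ki_k}=k$. Blocks of non-neighbors are never used, and we give them the index $k$ too. For any sequence $\{\mathbf z^k\}$, let $\hat{\mathbf z}^k$ be the vector whose $j$-th block is $z_j^{s^k_{i_kj}}$.

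Given errors $e_k\in\mathbb R^d$, inexact ABCD changes only block $i_k$ at iteration $k$:

$$
z_{i_k}^{k+1}=z_{i_k}^k-\beta v_k,\qquad v_k=h_k+e_k,\qquad h_k=\nabla_{i_k}L_\alpha(\hat{\mathbf z}^k). \tag{2}
$$

### 2.2 ADSGD

The double-step-size ADSGD of [1] starts from $\mathbf x^0=(x^0,\dots,x^0)$. At iteration $k$, agent $i=i_k$ performs

$$
x_i^{k+1}=\Big(1-\frac\beta\alpha\Big)x_i^k+\frac\beta\alpha\sum_j w_{ij}\hat x_j^k-\beta g^{f_i}(x_i^k), \tag{3}
$$

where $g^{f_i}$ is a stochastic gradient of $f_i$. The other blocks stay fixed. This is (2) with $e_k$ equal to the noise

$$
\xi_k=g^{f_{i_k}}(x^k_{i_k})-\nabla f_{i_k}(x^k_{i_k}).
$$

### 2.3 Notation

The eigenvalues of $W$ are $\lambda_1\ge\dots\ge\lambda_n$. A bar denotes the average of the blocks, as in $\bar x=\frac1n\sum_i x_i$. For a positive semidefinite matrix $H$, we write $\|\mathbf x\|_H^2=\langle\mathbf x,H\mathbf x\rangle$. All iteration indices are nonnegative.

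## 3 Convergence Analysis

### 3.1 Assumptions

The following are the hypotheses of [1, Theorem 3.9]. They are in force throughout.

**Assumption 1 (Asynchrony).** For some positive integers $B$ and $D$, each agent is active at least once in any $B$ consecutive iterations, and $s^k_{i_kj}\ge k-D$ for all $j$ and $k$.

**Assumption 2.** Each $f_i$ is $L_i$-smooth and satisfies $f_i\ge f_i^*$.

**Assumption 3.** Each $\xi_k$ has mean zero given the past, and $\mathbb E\|\xi_k\|^2\le\sigma^2$.

**Assumption 4.** $W$ is a symmetric stochastic matrix whose graph is connected.

**Remark 1.** As in [1], expectations are taken over the gradient estimators, and the schedule is any fixed sequence satisfying Assumption 1. Random schedules independent of the samples are covered by conditioning. Remark 3 treats schedules that react to the noise.

Assumption 4 gives $-1\le\lambda_n\le\lambda_2<\lambda_1=1$. Define

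$$
L_F=\max_i L_i,\qquad L_L=L_F+\frac{1-\lambda_n}{\alpha},\qquad F^*=\sum_i f_i^*,\qquad \Delta=\sum_i\big(f_i(x^0)-f_i^*\big).
$$

Then $L_\alpha$ is $L_L$-smooth, $L_\alpha\ge F\ge F^*$, and $L_\alpha(\mathbf x^0)=F^*+\Delta$. We may take $L_F>0$, since otherwise every $f_i$ is constant. The step-size condition of [1], also in force throughout, is $\beta<\frac1{(D+1/2)L_L}$. Equivalently,

$$
\theta\triangleq1-\big(D+\tfrac12\big)L_L\beta>0 .
$$

### 3.2 Convergence of Inexact ABCD

The two lemmas below are deterministic and allow arbitrary errors. All proofs are in the appendix.

**Lemma 1.** *Every sequence generated by (2) satisfies, for all $k$,*

$$
L_\alpha(\mathbf z^k)+\frac\beta2\sum_{t<k}\big(\|h_t\|^2+\theta\|v_t\|^2\big)\le L_\alpha(\mathbf z^0)+\frac\beta2\sum_{t<k}\|e_t\|^2 .
$$

Because every agent is active regularly, this also controls the sum of the local gradients.

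**Lemma 2.** *Let $C=nB+(nBDL_L\beta)^2/\theta$. If $\mathbf z^0=\mathbf x^0$, then*

$$
\sum_{k<K}\Big\|\sum_i\nabla f_i(z_i^k)\Big\|^2\le C\Big(\frac{2\Delta}\beta+\sum_{t<K}\|e_t\|^2\Big).
$$

### 3.3 Convergence of ADSGD

The errors $\xi_k$ of ADSGD do not shrink with the step size. We absorb them into a second sequence, which starts from $\mathbf u^0=0$, follows the same schedule, and updates block $i=i_k$ by

$$
u_i^{k+1}=u_i^k-\beta\big(L_Fu_i^k+[M\hat{\mathbf u}^k]_i+\xi_k\big). \tag{4}
$$

This is (2) with every $f_i$ replaced by $\frac{L_F}2\|\cdot\|^2$. Lemma 1 therefore applies to it, and implies that it stays small.

**Lemma 3.** *For every $k$ and every fixed unit vector $a\in\mathbb R^n$,*

$$
\mathbb E\Big\|\sum_i a_iu_i^k\Big\|^2\le\frac{\beta\sigma^2}{L_F}.
$$

The noise cancels in $\mathbf x^k-\mathbf u^k$, and this difference follows (2) with errors of mean square $\mathcal O(\beta)$. Lemmas 1 and 2 then give the main result.

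**Theorem 4.** *For every $K\ge1$, the iterates of (3) satisfy*

$$
G_K\triangleq\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x^k)\|^2\le\left(\min\Big\{\frac{8C}{\beta K},\,4nL_F\Big\}+\frac{4nL_F^2\alpha}{1-\lambda_2}\right)\big(\Delta+KL_F\beta^2\sigma^2\big)+2nL_F\beta\sigma^2. \tag{5}
$$

*In particular, the bound of [1, Theorem 3.9] holds: with $C_0=D^2+3B^2(D+2D^3)$,*

$$
\begin{aligned}
G_K\le{}&\frac{6n^2(B+C_0L_L^2\beta^2)}{\beta\theta}\,\frac\Delta K+L_L\beta\Big(6n^2C_0L_L\beta+\frac{n(D+1)}\theta\Big)\sigma^2\\
&+\frac{4nL_F^2\alpha}{1-\lambda_2}\Big(\Delta+\frac{D+1}2KL_L\beta^2\sigma^2\Big).
\end{aligned} \tag{6}
$$

**Remark 2.** The last step in the proof of [1, Lemma 3.8] multiplies the two-term estimate of [1, Lemma C.3] by a common factor, but keeps that factor only on the first term. With the factor restored, that argument gives (6) with $n(D+1)/\theta$ multiplied by $3n(B+C_0L_L^2\beta^2)$. Theorem 4 shows that the stated bound is nevertheless correct.

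**Corollary 5.** *Let $\alpha=\frac2{L_F\sqrt K}$ and $\beta=\frac1{(4D+2)L_F\sqrt K}$. Then*

$$
G_K\le\frac1{\sqrt K}\left[\Big(16(2D+1)n^2B^2+\frac{8n}{1-\lambda_2}\Big)\Big(L_F\Delta+\frac{\sigma^2}{(4D+2)^2}\Big)+\frac{n\sigma^2}{2D+1}\right].
$$

These step sizes do not depend on $B$. The rate improves because the noise in (5) accumulates in proportion to $L_F$, whereas in (6) it accumulates in proportion to $L_L$, which grows as $\alpha\to0$.

## 4 Conclusion

The convergence theorem for ADSGD follows from one deterministic descent inequality, applied to a quadratic copy of the algorithm and to the difference between the two. This recovers the bound stated by Zhou and Pu. It also shows that ADSGD attains the $\mathcal O(K^{-1/2})$ rate of non-convex SGD under the same assumptions.

# Appendix

## A Convergence Proof

### A.1 Proof of Lemma 1

Let $\delta^t=\mathbf z^{t+1}-\mathbf z^t$, which is supported on block $i_t$. The matrices $H=L_FI+M$ and $H'=L_LI-H$ are both positive semidefinite.

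We have $\mathbf z^t-\hat{\mathbf z}^t=\sum_{r\in S_t}\delta^r$, where $S_t=\{r:s^t_{i_ti_r}\le r<t\}$ lists the steps that agent $i_t$ has not yet seen. Every $r\in S_t$ satisfies $t-D\le r<t$ and $i_r\ne i_t$. Since $F$ is separable, these steps affect $\nabla_{i_t}L_\alpha$ only through $M$. Smoothness of $F$ and exact expansion of the penalty give

$$
L_\alpha(\mathbf z^{t+1})-L_\alpha(\mathbf z^t)\le-\beta\langle h_t,v_t\rangle+\tfrac12\|\delta^t\|_H^2+\sum_{r\in S_t}\langle M\delta^r,\delta^t\rangle. \tag{7}
$$

For $r\in S_t$, the vectors $\delta^r$ and $\delta^t$ are orthogonal, so

$$
\langle M\delta^r,\delta^t\rangle=\langle H\delta^r,\delta^t\rangle=-\langle H'\delta^r,\delta^t\rangle .
$$

This number is therefore at most $\frac12(\|\delta^r\|_H^2+\|\delta^t\|_H^2)$, and the same holds with $H'$ in place of $H$.

Put $p=\sum_{t<k}\|\delta^t\|_H^2$ and $p'=\sum_{t<k}\|\delta^t\|_{H'}^2$, so that $p+p'=L_L\beta^2\sum_{t<k}\|v_t\|^2$. Each index belongs to at most $2D$ pairs $(r,t)$ with $r\in S_t$. Summed over $t<k$, the last two terms of (7) thus contribute at most

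$$
\frac p2+D\min\{p,p'\}\le\frac p2+\frac{2D-1}4p+\frac{2D+1}4p'=\frac{2D+1}4(p+p')=\frac\beta2(1-\theta)\sum_{t<k}\|v_t\|^2 .
$$

The first term of (7) equals $\frac\beta2(\|e_t\|^2-\|h_t\|^2-\|v_t\|^2)$. Summing (7) over $t<k$ proves the lemma. ∎

### A.2 Proof of Lemma 2

The claim does not involve the errors with $t\ge K$, so set them to zero. Lemma 1 and $L_\alpha\ge F^*$ give

$$
\sum_{t\ge0}\big(\|h_t\|^2+\theta\|v_t\|^2\big)\le\frac{2\Delta}\beta+\sum_{t<K}\|e_t\|^2. \tag{8}
$$

Fix $k$. Choose $T_k\subseteq\{k,\dots,k+B-1\}$ containing exactly one activation time of each agent. Let $J_k=\{r\ge0:k-D\le r\le k+B-2\}$, which has at most $B+D-1\le BD$ elements.

For $t\in T_k$, the vector $\hat{\mathbf z}^t-\mathbf z^k$ is a signed sum of distinct steps $\delta^r$ with $r\in J_k$. Its norm is therefore at most $\beta\sum_{r\in J_k}\|v_r\|$. The blocks of $M\mathbf z^k$ sum to zero and $L_\alpha$ is $L_L$-smooth, so

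$$
\Big\|\sum_i\nabla f_i(z_i^k)\Big\|=\Big\|\sum_{t\in T_k}\nabla_{i_t}L_\alpha(\mathbf z^k)\Big\|\le\sum_{t\in T_k}\|h_t\|+nL_L\beta\sum_{r\in J_k}\|v_r\|. \tag{9}
$$

By Cauchy–Schwarz, the square of the right side is at most

$$
\Big(nB+\frac{(nBDL_L\beta)^2}\theta\Big)\Big(\frac1B\sum_{t\in T_k}\|h_t\|^2+\frac\theta{BD}\sum_{r\in J_k}\|v_r\|^2\Big).
$$

Each index lies in at most $B$ of the sets $T_k$ and in at most $BD$ of the sets $J_k$. Sum over $k<K$ and apply (8). ∎

### A.3 Proof of Lemma 3

The recursion (4) is linear with non-random scalar coefficients. Hence $\sum_i a_iu_i^k=\sum_{t<k}c_t\xi_t$, where the numbers $c_t$ depend neither on the inputs $\xi_t$ nor on $d$. Let $c=\sum_{t<k}c_t^2$. By Assumption 3 the $\xi_t$ are orthogonal in $L^2$, so $\mathbb E\|\sum_i a_iu_i^k\|^2\le c\sigma^2$.

To bound $c$, run (4) in dimension one with the inputs $c_t$ in place of $\xi_t$. The $k$-th iterate $y\in\mathbb R^n$ satisfies $\langle a,y\rangle=c$. Lemma 1, applied to the quadratic losses, gives $L_F\|y\|^2\le\beta c$. Therefore $c^2\le\|y\|^2\le\beta c/L_F$, and so $c\le\beta/L_F$. ∎

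### A.4 Proof of Theorem 4

Let $\mathbf z^k=\mathbf x^k-\mathbf u^k$. Subtracting (4) from (3) shows that $\{\mathbf z^k\}$ follows (2) with $\mathbf z^0=\mathbf x^0$ and

$$
e_k=\nabla f_i(x_i^k)-\nabla f_i(z_i^k)-L_Fu_i^k,\qquad i=i_k .
$$

Since $\|e_k\|\le2L_F\|u_{i_k}^k\|$, Lemma 3 gives $\mathbb E\|e_k\|^2\le4L_F\beta\sigma^2$. By Lemma 1, $\mathbb E[L_\alpha(\mathbf z^k)-F^*]\le\Delta+2kL_F\beta^2\sigma^2$. Averaging over $k$,

$$
\frac1K\sum_{k<K}\mathbb E[L_\alpha(\mathbf z^k)-F^*]\le\mathcal E\triangleq\Delta+KL_F\beta^2\sigma^2. \tag{10}
$$

Next,

$$
\frac1K\sum_{k<K}\mathbb E\Big\|\sum_i\nabla f_i(z_i^k)\Big\|^2\le\min\Big\{\frac{4C}{\beta K},\,2nL_F\Big\}\,\mathcal E. \tag{11}
$$

The first bound is Lemma 2. The second follows from Cauchy–Schwarz, (10) and the standard inequality $\|\nabla f_i\|^2\le2L_F(f_i-f_i^*)$, which one obtains by taking a gradient step of size $1/L_F$.

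It remains to pass from $z_i^k$ to $\bar x^k=\bar z^k+\bar u^k$. The spectral gap of $W$ gives

$$
\sum_i\|z_i^k-\bar z^k\|^2\le\frac\alpha{1-\lambda_2}\langle\mathbf z^k,M\mathbf z^k\rangle\le\frac{2\alpha}{1-\lambda_2}\big(L_\alpha(\mathbf z^k)-F^*\big).
$$

Also $\sum_i\|z_i^k-\bar x^k\|^2=\sum_i\|z_i^k-\bar z^k\|^2+n\|\bar u^k\|^2$. Smoothness of the $f_i$ now yields

$$
\|\nabla f(\bar x^k)\|^2\le2\Big\|\sum_i\nabla f_i(z_i^k)\Big\|^2+2nL_F^2\Big(\frac{2\alpha}{1-\lambda_2}\big(L_\alpha(\mathbf z^k)-F^*\big)+n\|\bar u^k\|^2\Big). \tag{12}
$$

Lemma 3 with $a_i=1/\sqrt n$ gives $n\,\mathbb E\|\bar u^k\|^2\le\beta\sigma^2/L_F$. Take expectations in (12), average over $k<K$, and insert (10) and (11). This proves (5).

To obtain (6), use the first entry of the minimum in (5) on $\Delta$, and the second on $KL_F\beta^2\sigma^2$:

$$
G_K\le\frac{8C\Delta}{\beta K}+2nL_F\beta\sigma^2+\frac{4nL_F^2\alpha}{1-\lambda_2}\left(\Delta+K\Big(L_F+\frac{1-\lambda_2}\alpha\Big)\beta^2\sigma^2\right).
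$$

Since $n\ge2$, $D\ge1$, $\theta\le1$ and $C_0\ge6B^2D^2$, we have

$$
8C\le\frac{6n^2(B+C_0L_L^2\beta^2)}\theta,\qquad 2L_F\le\frac{(D+1)L_L}\theta,\qquad L_F+\frac{1-\lambda_2}\alpha\le\frac{D+1}2L_L .
$$

Thus each of the three terms is at most its counterpart in (6). ∎

**Remark 3.** The weaker bound described in Remark 2 does not need Lemma 3, and it holds even if the schedule is chosen using past noise. Take $\mathbf u=0$, with $e_t=\xi_t$ for $t<K$ and $e_t=0$ afterwards. Then $\mathbb E\|v_t\|^2=\mathbb E\|h_t\|^2+\mathbb E\|e_t\|^2$. Lemma 1 therefore bounds both $\mathbb E[L_\alpha(\mathbf z^k)-F^*]$ and $\frac\beta2\sum_t\mathbb E\|h_t\|^2$ by

$$
\mathcal E'=\Delta+\tfrac12\big(D+\tfrac12\big)KL_L\beta^2\sigma^2 .
$$

Square (9) using $(a+b)^2\le2a^2+2b^2$, sum over $k$ as in A.2, and insert the result into (12):

$$
G_K\le\Big(\frac{8C}{\beta K}+\frac{4nL_F^2\alpha}{1-\lambda_2}\Big)\mathcal E'+4(nBDL_L\beta)^2\sigma^2 .
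$$

By the bounds on $8C$ and $C_0$ above, this implies (6) with the dropped factor restored.

### A.5 Proof of Corollary 5

Here $L_L\le L_F+2/\alpha\le2L_F\sqrt K$, so $(D+\frac12)L_L\beta\le\frac12$. Hence $\theta\ge\frac12$ and $C\le nB+\frac12n^2B^2\le n^2B^2$. It follows that

$$
\frac{8C}{\beta K}\le\frac{16(2D+1)n^2B^2L_F}{\sqrt K},\qquad \frac{4nL_F^2\alpha}{1-\lambda_2}=\frac{8nL_F}{(1-\lambda_2)\sqrt K},
$$

$$
KL_F^2\beta^2=\frac1{(4D+2)^2},\qquad 2nL_F\beta=\frac n{(2D+1)\sqrt K}.
$$

Substituting these into (5) gives the claim. ∎
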